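# The network maintenance problem on an arc with uncapacitated repair: a closed formula by counting

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the single-arc network maintenance problem with uncapacitated repair, flow wears down an arc, and a shutdown of one period can restore it completely. The aim is to send as much flow as possible in $T$ periods. The arc has flow capacity $u>0$, and its condition is measured by an inventory with upper bound $C$ and initial value $\sigma\le C$. These parameters do not vary over time.

Charkhgard, Kalinowski and Waterer showed that, for integer data, the optimal value can be computed in time polynomial in $\log(CT)$. Their proof uses four exchange lemmas, a reformulation as a longest walk problem, and an algorithm for integer programming in fixed dimension.

We give a short, self-contained proof that uses none of these. With exactly $k$ repairs, the best total flow is a sum of largest entries from an explicit list, and this sum is affine in $k$ on each of three intervals. The optimal value is therefore the largest of at most four explicit numbers, and a constant number of arithmetic operations and roundings suffices to find it.

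**Keywords:** *Network maintenance, scheduling, closed formula, polynomial time*

## 1 INTRODUCTION

The network maintenance problem of Charkhgard et al. (2017) asks when to shut down the assets of a network for repair so that throughput is as large as possible. This paper concerns the case treated by Charkhgard et al. (2019), in which there is one arc and one period is enough for a repair of any size.

An instance consists of a number of periods $T\in\mathbb Z_{>0}$, a flow capacity $u>0$, the inventory $C$ of an arc in new condition, and an initial inventory $\sigma$ with $0\le\sigma\le C$. Write $[T]=\{1,\dots,T\}$. In period $t$, the variable $\theta_t$ is the flow, $x_t$ is the amount of repair, $s_t$ is the closing inventory, and $y_t$ indicates a shutdown. The problem is

$$
\begin{aligned}
\text{Maximise }\ & \sum_{t\in[T]}\theta_t && && (1)\\
\text{subject to: }\ & \theta_t\le u(1-y_t) && t\in[T], && (2)\\
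& s_t=s_{t-1}-\theta_t+x_t && t\in[T], && (3)\\
& x_t\le Cy_t && t\in[T], && (4)\\
& 0\le s_t\le C && t\in[T], && (5)\\
& s_0=\sigma, && && (6)\\
& x_t,\theta_t\ge 0,\quad y_t\in\{0,1\} && t\in[T]. && (7)
\end{aligned}
$$

By (2) and (4), each period is either a *repair period* ($y_t=1$), which carries no flow, or a *flow period* ($y_t=0$), in which nothing is repaired. By (3), each unit of flow uses up one unit of inventory. We denote the optimal value by $f$.

The main result of Charkhgard et al. (2019, Proposition 3) is that, for integer data with $u\le C$, the value $f$ can be computed in time polynomial in $\log(CT)$. Their argument has three stages. Four exchange lemmas show that some optimal solution is of *Maximum Flow Order Up* (MFOU) type. These solutions are then encoded as walks in a digraph, which leads to an integer program with five variables. Finally, this program is solved by a general algorithm for integer programming in fixed dimension, in the line of work begun by Lenstra (1983). The authors propose finding a combinatorial algorithm as future work. For the details of the first two stages they refer to the thesis of Charkhgard (2019), which we have not been able to consult. We know of no other proof of their result.

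The model is related to the warehouse problem, with repair in the role of purchasing and flow in the role of sales. Wolsey and Yaman (2018) study a version that forbids buying and selling in the same period, and Bansal and Günlük (2023) allow time-dependent bounds on both quantities. In those models the data are listed period by period, so the question of a running time polynomial in $\log T$ does not arise.

Our proof first fixes the number of repairs, after which the problem can be solved by counting. Its ingredients are familiar. The model, the division of $C$ and $\sigma$ by $u$, and the rule of repairing fully and sending as much as possible are taken from Charkhgard et al. (2019). Splitting the horizon at replenishments goes back to Wagner and Whitin (1958), and optimising over their number is standard in finite-horizon lot sizing (Schwarz, 1972). Choosing the largest increments is the classical method for separable concave allocation (Fox, 1966). Our contribution is to combine these ideas into a formula for $f$, which also supplies the combinatorial algorithm asked for.

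Section 2 solves the problem for a fixed number of repairs, and Section 3 deduces the main result. These two sections contain the whole proof. Section 4, which the proof does not need, recovers the MFOU property and the five-variable formulation. Section 5 concludes.

## 2 SOLUTIONS WITH A FIXED NUMBER OF REPAIRS

Write
$$C=p_0u+r_0,\qquad \sigma=qu+r,\qquad\text{where } p_0,q\in\mathbb Z_{\ge0}\text{ and } 0\le r_0,r<u.$$
For $k\in\{0,\dots,T\}$, let $F(k)$ be the largest total flow of a feasible solution with exactly $k$ repair periods, so that $f=\max_k F(k)$.

A set of $k$ repair periods separates the flow periods into $k+1$ consecutive *blocks*, some of which may be empty. Their lengths $n_0,\dots,n_k$ can be any non-negative integers with sum $T-k$. Put $c_0=\sigma$ and $c_1=\dots=c_k=C$.

**Definition 1.** The *greedy solution* for a given set of repair periods raises the inventory to $C$ in each repair period and sends $\min\{u,s_{t-1}\}$ in each flow period $t$.

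**Lemma 1.** *For given block lengths $n_0,\dots,n_k$, the largest total flow is*
$$\sum_{i=0}^k\min\{c_i,\,un_i\},\tag{8}$$
*and the greedy solution attains it.*

*Proof.* Block $i$ starts with inventory at most $c_i$, contains no repair, and carries at most $u$ per period. Its flow is thus at most $\min\{c_i,un_i\}$. The greedy solution is feasible and starts block $i$ with inventory exactly $c_i$, so it attains this bound in every block. $\square$

Now cut each $c_i$ into as many *full pieces* of size $u$ as possible and one *remainder*, which may have size zero. In total there are $q+kp_0$ full pieces and $k+1$ remainders. One remainder has size $r$ and the other $k$ have size $r_0$.

**Lemma 2.** *$F(k)$ is the total size of the $T-k$ largest pieces, or of all the pieces if there are fewer than $T-k$.*

*Proof.* The term $\min\{c_i,un_i\}$ is the largest total size of at most $n_i$ pieces of $c_i$. Indeed, if $c_i$ has at least $n_i$ full pieces then both quantities equal $un_i$, and otherwise both equal $c_i$. So (8) is the total size of some selection of at most $T-k$ pieces.

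Conversely, given a selection of at most $T-k$ pieces, let $n_i$ be the number taken from $c_i$, and increase $n_k$ if necessary so that the $n_i$ sum to $T-k$. Then (8) is at least the total size of the selection. $\square$

## 3 A CLOSED FORMULA FOR THE OPTIMAL VALUE

If $T\le q$, the initial inventory allows flow $u$ in every period, and $f=uT$. For $T>q$, put
$$N=T-q-1,\qquad a=\left\lfloor\frac{N}{p_0+2}\right\rfloor,\qquad b=\left\lfloor\frac{N}{p_0+1}\right\rfloor,$$
and note that $0\le a\le b<T$.

**Proposition 1.** *Let $u>0$, $0\le\sigma\le C$ and $T>q$. Then*
$$
F(k)=\begin{cases}
\sigma+kC & \text{if } 0\le k\le a,\\
(q+kp_0)u+\max\{r,r_0\}+\big(N-k(p_0+1)\big)r_0 & \text{if } a<k\le b,\\
(T-k)u & \text{if } b<k\le T,
\end{cases}\tag{9}
$$
*and*
$$f=\max\{F(a),\,F(a+1),\,F(b),\,F(b+1)\}.\tag{10}$$

*Proof.* We apply Lemma 2. The number of flow periods minus the number of full pieces is
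$$j=(T-k)-(q+kp_0)=N+1-k(p_0+1).$$

- If $k\le a$, then $j\ge k+1$. All pieces are taken, and their total size is $\sigma+kC$.
- If $a<k\le b$, then $1\le j\le k$. All full pieces are taken, together with the $j$ largest remainders, whose total size is $\max\{r,r_0\}+(j-1)r_0$.
- If $k>b$, then $j\le0$. All $T-k$ pieces taken are full.

This proves (9). The first expression in (9) is non-decreasing in $k$, so it is largest at $a$. The third is decreasing, so it is largest at $b+1$. The second is affine in $k$, so if its range is non-empty it is largest at $a+1$ or at $b$. This proves (10). $\square$

The main result of Charkhgard et al. (2019) follows, in a stronger form.

**Proposition 2.** *For $u>0$ and $0\le\sigma\le C$, the value $f$ can be computed with a constant number of arithmetic operations, comparisons and roundings. For integer data of binary length $L$ this takes $O(L^2)$ bit operations. In particular, for integer data with $u\le C$, the running time is $O(\log^2(CT))$.*

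*Proof.* Compute $p_0,r_0,q,r$. Return $uT$ if $T\le q$, and otherwise evaluate (10) using (9). For integer data, all numbers that occur are integers with $O(L)$ bits, so each operation takes $O(L^2)$ bit operations by the schoolbook methods. If $u\le C$, then $L=O(\log(CT))$. $\square$

This completes the proof. The same count also gives an optimal schedule. Take a maximiser $k$ in (10) and use the greedy solution with the following block lengths.

- If $k\le a$, take $n_0=q+1$ and $n_1=\dots=n_k=p_0+1$, and add any spare periods to the last block.
- If $a<k\le b$, start from $n_0=q$ and $n_1=\dots=n_k=p_0$. Add one period to each of the blocks $0,\dots,j-1$ if $r\ge r_0$, and to each of the blocks $1,\dots,j$ otherwise.
- If $k=b+1$, take $n_0=q$, $n_1=\dots=n_b=p_0$ and $n_{b+1}=N-b(p_0+1)$.

Table 1 shows that none of the four terms in (10) can be dropped.

| $C$ | $\sigma$ | $T$ | $F(a)$ | $F(a+1)$ | $F(b)$ | $F(b+1)$ |
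|---|---|---|---|---|---|---|
| 8 | 3 | 13 | **35** | 34 | 33 | 30 |
| 8 | 0 | 13 | 32 | **34** | 33 | 30 |
| 6 | 0 | 13 | 24 | 28 | **31** | 30 |
| 6 | 0 | 14 | 24 | 29 | 32 | **35** |

Table 1: Four instances with $u=5$, each having $a=4$ and $b=6$. The optimal value is in bold.

## 4 MFOU SOLUTIONS AND THE FIVE-VARIABLE FORMULATION

Charkhgard et al. (2019) obtain the MFOU property and the five-variable formulation on the way to their main result. Our proof bypasses both, but they follow quickly from Lemma 1. In our terms, their definition reads as follows.

**Definition 2.** A solution is *MFOU* if it is greedy and, for every $t\in[T]$,

1. $s_{t-1}=0$ implies $y_t=1$, and
2. $s_{t-1}\ge u$ implies $y_t=0$.

**Proposition 3.** *For $u>0$ and $0\le\sigma\le C$, some optimal solution is MFOU.*

*Proof.* Among the optimal greedy solutions, choose one with $k$ as large as possible and, subject to this, with $(n_0,\dots,n_k)$ lexicographically largest.

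Suppose Condition 1 fails at $t$. Then period $t$ carries no flow, so setting $y_t=1$ preserves feasibility and the total flow. By Lemma 1 there is an optimal greedy solution with $k+1$ repairs, a contradiction.

Suppose Condition 2 fails at $t$, and let $i$ be the block, possibly empty, just before this repair. Then $c_i-un_i=s_{t-1}\ge u$, so one more period in block $i$ gains $u$ in (8). If a later block is non-empty, removing a period from it loses at most $u$, and moving that period to block $i$ contradicts the lexicographic choice. Otherwise there is no flow from period $t$ onwards, and making $t$ a flow period contradicts optimality. $\square$

**Proposition 4.** *Let $0<u\le C$, $0\le\sigma\le C$ and $T\ge q+2$. Then $f$ is the maximum of*
$$qu+r\eta+p_0u\,\xi_1+C\xi_2+u\mu+r_0\kappa\tag{11}$$
*over $\xi_1,\xi_2\in\mathbb Z_{\ge0}$, $\mu\in[p_0]$ and $\eta,\kappa\in\{0,1\}$ with $\eta+(p_0+1)\xi_1+(p_0+2)\xi_2+\mu+\kappa=N$.*

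*Proof.* Given a feasible point, take a first block of length $q+\eta$, then $\xi_1$ blocks of length $p_0$ and $\xi_2$ blocks of length $p_0+1$, and a last block of length $\mu+\kappa$. With the repairs between them, these fill exactly $T$ periods, and (8) is at least (11). Hence the maximum is at most $f$.

Conversely, take an optimal MFOU solution. Condition 1 gives $n_0\le q+1$, so $k\ge1$, and it gives $n_i\le p_0+1$ for $i\ge1$. Condition 2 gives $n_0\ge q$, and $n_i\ge p_0$ for $0<i<k$.

Suppose $n_k=0$. The preceding block cannot be a first block of length $q+1$ or a later block of length $p_0+1$: its final period would carry less than $u$, and moving that period to the last block would increase (8). As $T\ge q+2$, it follows that $k\ge2$ and $n_{k-1}=p_0$. Turning the final repair into a flow period then loses nothing and leaves a last block of length $p_0+1$.

We may therefore assume $1\le n_k\le p_0+1$. Put $\eta=n_0-q$, $\mu=\min\{n_k,p_0\}$ and $\kappa=n_k-\mu$, and let $\xi_1$ and $\xi_2$ count the interior blocks of lengths $p_0$ and $p_0+1$. This point is feasible, and (11) equals (8), which is $f$. $\square$

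## 5 CONCLUSIONS

For a single arc with uncapacitated repair, fixing the number of repairs reduces the problem to selecting the largest pieces of inventory. The resulting value is affine in the number of repairs on each of three intervals, so at most four candidates need to be compared. This proves the polynomial-time result of Charkhgard et al. (2019) without exchange lemmas, walks or integer programming. It also covers real data and the case $u>C$, and it gives an explicit optimal schedule.

The argument relies on the fact that one repair period can erase all earlier wear, which makes the blocks independent. A natural next question is whether a similar count applies when the amount of repair per period is bounded.
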